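\documentclass[prd,aps,amsmath,amssymb,twocolumn,nofootinbib,floatfix]{revtex4}
\newtheorem{theorem}{Theorem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ec}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\eql}[1]{\label{eq:#1}}
\newcommand{\tr}{\mathop{\rm tr}}

\begin{document}

\title{The Optimal Covariance Estimator Error for Non-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the covariance of $N_b$ Gaussian bands is estimated from $N_s$ simulations, a fit for $N_p$ parameters effectively loses a fraction $\gamma=(N_b-N_p)/(N_s+1)$ of the data. For non-Gaussian bands the variance can grow by much more. We prove that the Gaussian law is recovered, with the same coefficient, if the simulations are reweighted and the error bars depend on the goodness of fit. We assume that the mean is linear in the parameters, that linear combinations of the bands obey a kurtosis bound and an anti-concentration bound, and that $N_s\to\infty$ with $N_b/N_s$ at most a constant below one. As a consequence, an analysis that vetoes a fraction $\gamma$ of data sets has at most the Gaussian variance on the rest. Both numbers are optimal. No method does better uniformly over Gaussian data, and with a smaller veto rate no variance bound holds uniformly in the constants of our assumptions.
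\end{abstract}

\maketitle

\section{Introduction}

Galaxy surveys increasingly draw their constraints from small scales and from statistics beyond the power spectrum. Such measurements are not Gaussian, and their covariance often has to be taken from simulations. The parameters $p$ are nonetheless found by minimizing
\be\eql{chisq}
\chi^2(p)=\big(x^{\rm d}-x(p)\big)^TC^{-1}\big(x^{\rm d}-x(p)\big),
\ee
where $x^{\rm d}$ holds the data in $N_b$ bands and $C$ is built from $N_s$ simulations. We take the prediction $x(p)$ to be linear in the $N_p<N_b$ parameters, with a derivative matrix $J$ of full rank. If $C$ were the true covariance $C^t$, the error $\Delta p=\hat p-p$ would have covariance $F^{-1}$, where $F=J^T(C^t)^{-1}J$. This holds for any noise distribution.

Dodelson and Schneider~\cite{ds} found the price of using the sample covariance on Gaussian data. For large $N_s$ the variance grows by $1/(1-\gamma)$, where
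\be
\gamma\equiv\frac{N_b-N_p}{N_s+1},
\ee
just as if a fraction $\gamma$ of the survey had been discarded. Ref.~\cite{rmb} contains an equivalent law for antenna arrays. The related corrections to the precision matrix~\cite{hartlap,taylor} and to the likelihood~\cite{sh,percival} also assume Gaussian data, and Ref.~\cite{homer} found a similar effect in simulation-based inference. Ref.~\cite{ds} checked the Gaussian prediction on one set of lensing simulations. The general question remains: what does a finite number of simulations cost when the data are not Gaussian?

The statistical literature suggests that there is no universal answer. Ref.~\cite{elkaroui} showed that the Gaussian factor fails already for elliptical distributions. Ref.~\cite{mourtada} showed that in regression with independent noise, Gaussian regressors are nearly the {\it best} case. Its upper bounds require $\gamma$ to be small and involve constants of the distribution. Ref.~\cite{mvz} proved that for unrestricted regressors there is no useful bound on the mean squared error unless the conditional second moment of the response is uniformly bounded. The leave-one-out identity behind Refs.~\cite{fw,mg} does give a guarantee without such constants, provided that the error bars may depend on the data. It retains a fraction $(1-\gamma)^2$ of the survey (\S\ref{sec:sample}), so at small $\gamma$ it calls for twice as many simulations as the Gaussian law.

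Here we show that there is a universal answer, and that it is the Gaussian one. Let an {\it analysis} return an estimate $\hat p$ together with a number $f\in[0,1]$, the effective fraction of the survey that it retains for the data in hand. Its quoted covariance is then $F^{-1}/f$. We call the analysis {\it calibrated} if
\be\eql{cal}
\av{f\,\Delta p\,\Delta p^T}\preceq F^{-1},
\ee
where the average runs over both data and simulations, and $\preceq$ is the positive semidefinite order. The setting of Ref.~\cite{ds} is that of constant $f$. We construct an analysis that is asymptotically calibrated and has $\av f=1-\gamma+o(1)$ for every distribution obeying the two conditions in \ec{reg}, when $N_b/N_s$ stays below a constant less than one. The conditions allow the bands to be skewed, heavy tailed and nonlinearly dependent. We then prove that $1-\gamma$ cannot be improved, and that the ordinary sample covariance does not always reach it.

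Some ingredients have precedents. Our weights solve a regularized D-optimal design problem~\cite{kw}. They are an empirical analogue of the weights that Ref.~\cite{niu} builds from population leverages to remove the bias of an inverse matrix. Vetoing a prediction is the reject option studied for regression in Ref.~\cite{denis}. To our knowledge the law that results, and the threshold for the veto rate, are new.

\section{A Simple Example}\label{sec:toy}

This section is for motivation only. Take one parameter, measured by one band, and let the other $N_b-1$ bands be pure noise. They are useful because they correlate with the noise in the first band. Suppose that realizations come in several types. Type $j$ occurs with probability $q_j$, is Gaussian, and excites only its own block of $d_j$ noise bands. With the covariance known, the error has variance $\sigma_j^2$ in type $j$, so $F^{-1}=\sum_jq_j\sigma_j^2$.

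Only about $q_jN_s$ simulations carry information on block $j$. Put $\gamma_j=d_j/(q_jN_s)$ and suppose that all $\gamma_j<1$. Applying the Gaussian law to each type, and ignoring fluctuations in the counts, gives
\be
\av{\Delta p^2}\simeq\sum_j\frac{q_j\sigma_j^2}{1-\gamma_j}.
\ee
This diverges as one $\gamma_j$ approaches unity, however small the mean $\sum_jq_j\gamma_j\simeq\gamma$ may be.

The damage, though, falls on data sets that can be recognized. Assign $f=1-\gamma_j$ to data of type $j$. Then
\be
\av{f\,\Delta p^2}\simeq F^{-1},\qquad \av f\simeq1-\gamma,
\ee
whatever the $q_j$, $d_j$ and $\sigma_j$. Non-Gaussianity has moved the loss from some realizations to others and left its total unchanged. A general distribution has no types to sort by, and the noise in one kind of simulation leaks into the fit for another. Reweighting will control this leakage.

\section{Covariance Error for General Noise}

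Write $n=N_s$, $m=n+1$ and $d=N_b-N_p$, so that $\gamma=d/m$. The data are $x^{\rm d}=x(p)+\xi_0$, and the simulations supply noise vectors $\xi_1,\dots,\xi_n$. The $\xi_i$ are independent and identically distributed, with zero mean and covariance $C^t$. The index $i$ runs from $0$ to $n$, and $a$ runs from $1$ to $n$. We always assume that $N_s\ge N_b$ and that hyperplanes through the origin have probability zero, so the inverses below exist almost surely.

We call the noise {\it regular}, with constants $\kappa,L,\alpha>0$, if every linear combination $\zeta$ of its components with unit variance satisfies
\be\eql{reg}
\av{\zeta^4}\le\kappa,\qquad \Pr(|\zeta|\le t)\le Lt^\alpha\quad(t>0).
\ee
Conditions of this kind are standard in regression~\cite{mourtada}. They hold for any bands that are polynomials of degree at most $q$ in a Gaussian field, with $\kappa=9^q$, $\alpha=1/q$ and $L=O(q)$~\cite{janson,cw}. This covers power spectra and higher spectra, with any mask, at any fixed order of perturbation theory. They also hold for mixtures of Gaussians whose covariances lie between fixed positive multiples of $C^t$.

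Change the basis of the bands so that $J$ becomes $(I,0)^T$, and split $\xi=(Y,z)$ accordingly. We observe $p+Y_0$ and the $d$ null modes $z_0$. Minimizing \ec{chisq} gives
\be\eql{block}
\begin{gathered}
\Delta p=Y_0-C_{Yz}C_{zz}^{-1}z_0,\qquad \chi^2_{\min}=z_0^TC_{zz}^{-1}z_0,\\
(J^TC^{-1}J)^{-1}=C_{YY}-C_{Yz}C_{zz}^{-1}C_{zY}.
\end{gathered}
\ee
We will use a weighted covariance,
\be\eql{cw}
\tilde C=\frac1m\sum_a\frac{\xi_a\xi_a^T}{s_a},
\ee
whose weights depend only on the null modes and not on the basis chosen for them.

It is enough to check \ec{cal} along one direction $c$ at a time, normalized by $c^TF^{-1}c=1$. Whiten $z$ and put $y=c\cdot(Y-C^t_{Yz}z)$. Then
\be
\av{zz^T}=I,\qquad\av{yz}=0,\qquad\av{y^2}=1.
\ee
The error $e=c\cdot\Delta p$ is that of a weighted regression,
\be\eql{e}
e=y_0-b\cdot z_0,\qquad b=A_0^{-1}\sum_a\frac{z_ay_a}{s_a},
\ee
where $A_0=\sum_az_az_a^T/s_a$.

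\subsection{Reweighting the simulations}

The weights will treat the data as one more simulation. Let $Z$ be the $m\times d$ matrix with rows $z_i^T$, and let the columns of $U$ be an orthonormal basis for the kernel of $Z^T$. For $S={\rm diag}(s_0,\dots,s_n)$ with positive entries, define
\be
\begin{aligned}
K&=U(U^TSU)^{-1}U^T\\
&=S^{-1}-S^{-1}Z(Z^TS^{-1}Z)^{-1}Z^TS^{-1}.
\end{aligned}
\ee
Then $KZ=0$ and $KSK=K$, and $P=S^{1/2}KS^{1/2}$ is an orthogonal projector of rank $m-d$. The Sherman--Morrison formula gives
\be\eql{row}
K_{00}=\frac1{s_0+z_0^TA_0^{-1}z_0},\quad
K_{0a}=-K_{00}\frac{z_0^TA_0^{-1}z_a}{s_a}.
\ee
Hence $(Ky)_0=K_{00}e$, where $y$ now also denotes the vector $(y_0,\dots,y_n)$.

Fix $\eta\in(0,1]$ and choose the weights to maximize
\be\eql{phi}
\Phi(s)=\ln\det(U^TSU)+\sum_i(\eta\ln s_i-s_i).
\ee
This function is strictly concave, and it tends to $-\infty$ at infinity and at the boundary of the positive orthant. The maximizer is therefore unique, and permuting the $z_i$ permutes the $s_i$. Since $\partial_i\Phi=K_{ii}+\eta/s_i-1$, it satisfies
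\be\eql{stat}
K_{ii}=1-\frac\eta{s_i}<1,\qquad s_i=\eta+P_{ii}\in[\eta,2].
\ee
Our analysis minimizes \ec{chisq} with $C=\tilde C$ and reports
\be\eql{f}
f=s_0K_{00}^2=\frac{(s_0-\eta)^2}{s_0}=\frac{P_{00}^2}{\eta+P_{00}}.
\ee
This lies between $P_{00}-\eta$ and $P_{00}$. By symmetry $\av{P_{00}}=\tr P/m=1-\gamma$, so
\be\eql{meanf}
1-\gamma-\eta\le\av f\le1-\gamma.
\ee

The number $f$ measures the goodness of fit. Eqs.~(\ref{eq:row}) and (\ref{eq:stat}) give $P_{00}(P_{00}-1+\chi^2_{\min}/m)=\eta(1-P_{00})$, and therefore
\be\eql{fchi}
\left|f-\max\Big(0,\,1-\frac{\chi^2_{\min}}{N_s+1}\Big)\right|\le\sqrt\eta.
\ee

We turn to calibration. We have $fe^2=s_0(Ky)_0^2$, and $KSK=K$ implies
\be\eql{Q}
Q\equiv\frac1m\sum_is_i(Ky)_i^2=\frac{y^TKy}{m},\qquad\av{fe^2}=\av Q.
\ee
Because $K_{ii}<1$, the diagonal terms of $y^TKy$ contribute at most one to $\av Q$. If $\av{y|z}=0$, the off-diagonal terms average to zero, and \ec{cal} holds exactly. This already allows the size of the error to depend on the null modes in any way.

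\subsection{The off-diagonal terms}\label{sec:cross}

For skewed data $y$ is uncorrelated with $z$, but $\av{y|z}$ need not vanish. The off-diagonal terms must then be bounded, although each weight depends on all $m$ vectors.

Assume regular noise and $N_b\le(1-\theta)N_s$ for some $\theta>0$. Take $n$ large and
\be
\eta=n^{-1/18}.
\ee
The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\kappa,L,\alpha,\theta$. We write $\|X\|_r=\av{|X|^r}^{1/r}$, and $\av\cdot_0$ for the average over $\xi_0$ with the simulations held fixed.

{\it The smallest eigenvalue.} Let $\lambda$ be the smallest eigenvalue of $\sum_az_az_a^T$, and let $T=\sum_ay_a^2$. We first show that, for each fixed $j\ge0$,
\be\eql{mom}
\av{(n/\lambda)^j\,(T/n)^l}\lesssim1\qquad(0\le l\le2).
\ee
Related bounds appear in Refs.~\cite{mourtada,yaskov}.

Take $\nu$ of the vectors, with $n-2\le\nu\le n$. Let $\lambda_\nu$ be the corresponding eigenvalue, and put $\ell=\lfloor(\nu-d)/2\rfloor\ge\theta\nu/3$. If $\lambda_\nu<t^2\ell$, some unit vector $u$ has $|u\cdot z_a|\le t$ for at least $\nu-\ell$ indices. These inequalities define a bounded polytope containing $u$, which must have a vertex of length at least one. The vertex is determined by $d$ of the vectors and $d$ signs, and it satisfies the inequality for at least $\ell$ of the remaining vectors. There are at most $8^\nu$ ways to choose the two index sets and the signs. By \ec{reg},
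\be
\Pr(\lambda_\nu<t^2\ell)\le8^\nu(Lt^\alpha)^\ell\le(8^{3/\theta}Lt^\alpha)^\ell .
\ee
Integrating gives $\av{(n/\lambda_\nu)^j}\lesssim1$. Now use $(T/n)^l\le1+\sum_ay_a^4/n$. In the term containing $y_a$, bound $\lambda$ from below by deleting $z_a$, which makes the two factors independent. This proves \ec{mom}.

{\it One vector barely moves the weights.} Let $s'$ and $K'$ solve the problem of \ec{phi} for the simulations alone. Define
\be
A'=\sum_a\frac{z_az_a^T}{s'_a},\quad h_a=\frac{A'^{-1}z_a}{s'_a},\quad M=\sum_a(z_0\cdot h_a)^4.
\ee
We have $\sum_ah_ah_a^T\preceq A'^{-1}/\eta\preceq2I/(\eta\lambda)$. The $h_a$ are independent of $z_0$, so
\be\eql{M}
\av M_0\le\kappa\sum_a|h_a|^4\le\kappa\tr\Big(\sum_ah_ah_a^T\Big)^2\le\frac{4\kappa n}{\eta^2\lambda^2}.
\ee

Extend $s'$ to $\bar s=(\bar s_0,s')$ by maximizing $\Phi$ over the coordinate $s_0$ alone, and let $\bar K$ be the matrix $K$ at $\bar s$. Then $\partial_0\Phi(\bar s)=0$, which gives $\bar K_{00}<1$ and $\bar s_0\in[\eta,2]$. By the stationarity of $s'$ and Sherman--Morrison,
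\be
\partial_a\Phi(\bar s)=\bar K_{aa}-K'_{aa}=\bar K_{00}(z_0\cdot h_a)^2.
\ee
Put $\rho_i=(s_i-\bar s_i)/\sqrt{s_i\bar s_i}$. Since $\ln\det$ is concave and $\nabla\Phi(s)=0$,
\be
\eta|\rho|^2\le\nabla\Phi(\bar s)\cdot(s-\bar s)\le2M^{1/2}|\rho|.
\ee
Together with Eqs.~(\ref{eq:mom}) and (\ref{eq:M}), this gives
\be\eql{rho}
|\rho|\le2M^{1/2}/\eta,\qquad\|\rho\|_2\lesssim\eta^{-2}n^{-1/2}=\eta^7.
\ee

{\it The weight of the data is set by the data.} Define
\be
k(z)=\av{K_{00}|z_0=z},\qquad\varphi(z)=\av{f|z_0=z}.
\ee
The Efron--Stein inequality~\cite{blm} bounds the variance of a function $X$ of independent variables by $\sum_a\av{(X-X^{(a)})^2}$, where $X^{(a)}$ is any function that omits variable $a$. Apply it at fixed $z_0$ to $X=\psi(s_0)$, taking for $X^{(a)}$ the value obtained when simulation $a$ is deleted. Average over $z_0$ and exchange the labels $0$ and $a$. The bound becomes $\sum_a\av{[\psi(s_a)-\psi(s'_a)]^2}$.

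For both $\psi(s)=1-\eta/s$ and $\psi(s)=(s-\eta)^2/s$ we have $|\psi(s_a)-\psi(s'_a)|\le2|\rho_a|$. Therefore
\be\eql{conc}
\|K_{00}-k(z_0)\|_2+\|f-\varphi(z_0)\|_2\lesssim\eta^7.
\ee

{\it The fit decouples from the data.} Let $b'$ be the coefficient of \ec{e} computed with the weights $s'$. It is independent of $\xi_0$. Write $r_i=y_i-b'\cdot z_i$ and $e'=r_0$. The identity $b'^TA'b'+\sum_ar_a^2/s'_a=\sum_ay_a^2/s'_a$ gives
\be\eql{crude}
\sum_a\frac{r_a^2}{s'_a}\le\frac T\eta,\quad|b'|^2\le\frac{2T}{\eta\lambda},\quad\|e'\|_4\lesssim\eta^{-1/2},
\ee
where the last bound uses Eqs.~(\ref{eq:reg}) and (\ref{eq:mom}).

The normal equations $\sum_az_ar_a/s'_a=0$ and \ec{row} imply $\sum_aK_{0a}s_ar_a/s'_a=0$. Subtracting this from $(Ky)_0=(Kr)_0$ leaves
\be\eql{D}
D\equiv(Ky)_0-K_{00}e'=-\sum_a\sqrt{s_a}K_{0a}\,\rho_a\,\frac{r_a}{\sqrt{s'_a}}.
\ee
We need the first factor in the sum to be uniformly small. Since $K$ is positive semidefinite, $s_aK_{0a}^2\le K_{00}P_{aa}\le1$. The identity $K-\bar K=\bar K(\bar S-S)K$ and the Cauchy--Schwarz inequality give
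\be
\sqrt{s_a}\,|K_{0a}-\bar K_{0a}|\le|\rho|\,(\bar K_{00}P_{aa})^{1/2}\le|\rho|.
\ee
Also $|\bar K_{0a}|=\bar K_{00}|z_0\cdot h_a|\le M^{1/4}$. Combining the three bounds,
\be
\sqrt{s_a}|K_{0a}|\le\sqrt2M^{1/4}+|\rho|^{1/2}\le3\eta^{-1/2}M^{1/4}.
\ee
Cauchy--Schwarz in \ec{D} now yields
\be\eql{Dbound}
|D|\le6\eta^{-2}M^{3/4}T^{1/2}.
\ee
By Eqs.~(\ref{eq:mom}) and (\ref{eq:M}), $\|D\|_{4/3}\lesssim\eta^{-7/2}n^{-1/4}=\eta$.

{\it Orthogonality.} Let $b_*$ minimize $\av{k(z)(y-b_*\cdot z)^2}$. Call the minimum $v$ and the residual $\epsilon=y-b_*\cdot z$. Since $0<k\le1$,
\be\eql{orth}
v\le\av{y^2}=1,\qquad\av{k(z)\,\epsilon\,z}=0.
\ee
\ec{row} and Jensen's inequality give $1/k(z)\le2+2|z|^2\av{1/\lambda}$. Since $\av{|z|^4}\le\kappa d^2$, it follows that $\|1/k\|_2\lesssim1$. Then
\be
\av{\epsilon^2}^2\le v\,\av{\epsilon^2/k}\le v\,\|\epsilon\|_4^2\,\|1/k\|_2\lesssim v\,\av{\epsilon^2}.
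\ee
Hence $\|\epsilon\|_4\lesssim1$. Because $\av{\epsilon^2}\ge1$, we also have $v\gtrsim1$.

Since $KZ=0$, we may write $Q=m^{-1}\sum_i\epsilon_i(Ky)_i$. By H\"older's inequality,
\be\eql{key}
\begin{aligned}
&\|\epsilon_0(Ky)_0-k(z_0)\epsilon_0e'\|_1\\
&\quad\le\|\epsilon\|_4\big(\|K_{00}-k\|_2\|e'\|_4+\|D\|_{4/3}\big)\lesssim\eta.
\end{aligned}
\ee
Finally, $e'=\epsilon_0+(b_*-b')\cdot z_0$ with $b'$ independent of the data, so \ec{orth} gives $\av{k(z_0)\epsilon_0e'}_0=v$ exactly. From \ec{Q},
\be\eql{v}
\av{fe^2}=v+O(\eta)\le1+O(\eta).
\ee
Neither the weights nor the constants depend on the direction $c$. We have proved our main result.

\begin{theorem}\label{th:main}
The analysis defined by Eqs.~(\ref{eq:cw}), (\ref{eq:phi}) and (\ref{eq:f}) has $1-\gamma-\eta\le\av f\le1-\gamma$.

(a) If $\av{Y|z}$ is linear in $z$, it is calibrated for every $N_s\ge N_b$ and every $\eta\in(0,1]$.

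(b) Let the noise be regular, let $N_b\le(1-\theta)N_s$, and take $\eta=N_s^{-1/18}$. There is a constant $c_0=c_0(\kappa,L,\alpha,\theta)$ such that, for $N_s\ge c_0$,
\be\eql{main}
\av{f\,\Delta p\,\Delta p^T}\preceq(1+c_0\eta)\,F^{-1}.
\ee
\end{theorem}

The distribution enters only through the remainder, and the analysis needs no knowledge of it. The left side of \ec{main} is a second moment about the true parameters, so it includes any bias.

The theorem can also be read as a goodness-of-fit cut. Accept the fit with probability $f$, and veto it otherwise. Under the hypotheses of (b), the veto rate is $\gamma+O(\eta)$, and the accepted fits satisfy
\be\eql{veto}
\av{\Delta p\,\Delta p^T\,|\,{\rm accepted}}\preceq\frac{1+O(\eta)}{1-\gamma}\,F^{-1}.
\ee
This is the factor of Ref.~\cite{ds}.

\subsection{A single suite of simulations}

A survey has only one suite of simulations, and it does not know $F$. We now show that neither fact matters. Keep the hypotheses of Theorem~\ref{th:main}(b), and assume also that $\av{\zeta^6}\le\kappa_6$ in \ec{reg}. Constants may now depend on $\kappa_6$. \ec{mom} extends to $l\le3$, so $\|b'\|_6\lesssim\eta^{-1/2}$. Minkowski's inequality gives $\av{M^{3/2}}_0\lesssim(\sum_a|h_a|^4)^{3/2}$, and then \ec{Dbound} gives $\|D\|_2\lesssim\eta$.

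Let $b^+$ be the regression coefficient from all $m$ vectors with the weights $s$. The normal equations give
\be
Z^TS^{-1}Z\,(b^+-b')=Z^TS^{-1/2}\omega,
\ee
with $\omega_0=e'/\sqrt{s_0}$ and $\omega_a=-\rho_ar_a/\sqrt{s'_a}$. Hence
\be
|b^+-b'|^2\le\frac{2|\omega|^2}\lambda\le\frac{2(e'^2+|\rho|^2T)}{\eta\lambda},
\ee
whose mean is $\lesssim\eta^{-5}/n=\eta^{13}$.

Let $b^{(i)}$ be the coefficient obtained by deleting vector $i$ and recomputing the weights, so that $b^{(0)}=b'$. Define $b^{(01)}$ in the same way by deleting two vectors. The last bound gives $\|b^{(i)}-b'\|_2\lesssim\eta^{13/2}$. Applied with one simulation fewer, it gives the same for $\|b'-b^{(01)}\|_2$. Interpolating with the sixth moments, $\|b'-b^{(01)}\|_3\lesssim\eta^3$.

The next step is a stability argument of the kind used in Ref.~\cite{be}. Let $G(\xi;b)$ be either of
\be
G_1=k(z)\,\epsilon\,(y-b\cdot z),\qquad G_2=\varphi(z)(y-b\cdot z)^2.
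\ee
Let $\bar G(b)$ be its mean over $\xi$, and put $G^\circ=G-\bar G$. For fixed $b$ and $\tilde b$, \ec{reg} gives $\|G(\xi;b)\|_2\lesssim1+|b|^2$ and
\be\eql{lip}
\|G(\xi;b)-G(\xi;\tilde b)\|_2\lesssim|b-\tilde b|\,(1+|b|+|\tilde b|).
\ee
Consider $\av{G^\circ(\xi_0;b^{(0)})\,G^\circ(\xi_1;b^{(1)})}$. We may subtract from each factor its value at $b^{(01)}$, because each added term vanishes on averaging over $\xi_0$ or over $\xi_1$. By \ec{lip} and H\"older's inequality, this covariance is $O(\eta^5)$. Each variance is $O(\eta^{-2})$. Also $\|\bar G(b^{(i)})-\bar G(b')\|_1\lesssim\eta^6$. Therefore
\be\eql{lln}
\Big\|\frac1m\sum_iG(\xi_i;b^{(i)})-\bar G(b')\Big\|_1\lesssim\eta.
\ee

For $G_1$ we have $\bar G_1\equiv v$. Applying \ec{key} to each $i$ then gives $\|Q-v\|_1\lesssim\eta$.

For $G_2$, note that $\sqrt f\,(e-e')=\sqrt{s_0}\,D$. With Eqs.~(\ref{eq:conc}), (\ref{eq:crude}) and (\ref{eq:v}), this gives $\|fe^2-G_2(\xi_0;b')\|_1\lesssim\eta$. Both $Q$ and $\av{fe^2}_0$ are thus within $O(\eta)$ of $\bar G_2(b')$ in mean absolute value. It follows that $\|\av{fe^2}_0-v\|_1\lesssim\eta$.

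Lastly, let $\tilde F=J^T\tilde C^{-1}J$ be the curvature of the fit. By \ec{block}, $m\,c^T\tilde F^{-1}c$ is the weighted residual sum of squares of the simulations. Adding the data point raises this sum by $K_{00}e^2$, so
\be
c^T\tilde F^{-1}c=Q-K_{00}e^2/m.
\ee
\ec{v} gives $\|K_{00}e\|_2\lesssim\eta^{-1/2}$. The bound on $|b'|$ in \ec{crude} holds for $b$ as well, so $\|e\|_2\lesssim(n/\eta)^{1/2}$. The last term therefore has mean $O(\eta)$, and we obtain the following.

\begin{theorem}\label{th:suite}
Assume the hypotheses of Theorem~\ref{th:main}(b) and the sixth moment bound. Let $V=\av{f\,\Delta p\,\Delta p^T}$. For each $c\ne0$, the three quantities
\be
\frac{\av f_0}{1-\gamma},\qquad\frac{c^T\av{f\,\Delta p\,\Delta p^T}_0\,c}{c^TVc},\qquad\frac{c^T\tilde F^{-1}c}{c^TVc}
\ee
differ from one by $O(\eta)$ in mean absolute value.
\end{theorem}

In practice, then, one fits with $\tilde C$ and quotes the covariance $\tilde F^{-1}/f$. No further correction factor is needed.

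\subsection{Gaussian limit and the veto threshold}

If the leverages $z_i^T(Z^TZ)^{-1}z_i$ are all equal, as is nearly true for Gaussian data, \ec{stat} is solved by $s_i=1-\gamma+\eta$. For small $\eta$ the reweighting then reduces to the correction of Ref.~\cite{hartlap}, and $1/f$ to the factor of Ref.~\cite{ds}. We now ask whether any analysis, however nonlinear, could do better. Let $N_s\to\infty$ with $\gamma$ tending to a limit in $(0,1)$, which we also call $\gamma$.

As in Ref.~\cite{mourtada}, we use a broad Gaussian prior. Fix a distribution for $z$. Let $Y$ be a standard Gaussian vector independent of $z$, with $\beta\cdot z$ added to its first component. Then $F=I$ for every $\beta$. Give $p_1$ and the components of $\beta$ independent Gaussian priors of variance $\Lambda$. The posterior variance $u_\Lambda$ of $p_1$ is given by
\be
\frac1{u_\Lambda}=\frac1\Lambda+\frac1{1+z_0^T(A+I/\Lambda)^{-1}z_0},
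\ee
where $A=\sum_az_az_a^T$. As $\Lambda\to\infty$ it increases to $u=1+z_0^TA^{-1}z_0$.

Since $f$ is computed from the observations and lies in $[0,1]$, the prior average of $\av{f(1-t\,\Delta p_1^2)}$ is at most $\av{\max(0,1-tu_\Lambda)}$. For every analysis and every $t>0$, therefore,
\be\eql{bayes}
\inf_{\beta,p}\big[\av f-t\av{f\,\Delta p_1^2}\big]\le\av{\max(0,1-tu)}.
\ee

For Gaussian $z$, the quantity $u-1$ is a ratio of independent chi-squared variables with $d$ and $m-d$ degrees of freedom. So $u\to1/(1-\gamma)$ in probability, and the right side of \ec{bayes} tends to zero at $t=1-\gamma$.

Next fix $q\in(0,\gamma)$ and $\tau\in(0,1)$. Let $z$ be a standard Gaussian vector with probability $q$ (a loud realization), and $\tau$ times such a vector otherwise. Every linear combination of the bands is then a mixture of two Gaussians, and the noise is regular with $\kappa=3/q$, $L=1/\tau$ and $\alpha=1$.

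Suppose that the data are loud, and let $z_\perp$ be the part of $z_0$ orthogonal to all the loud simulations. Then $|z_\perp|^2/n\to\gamma-q$ in probability. With probability tending to one, the remaining simulations contribute at most $(4+o(1))\tau^2n$ to the norm of $A$, and so
\be
u\ge\frac{|z_\perp|^4}{z_\perp^TAz_\perp}\ge\frac{\gamma-q}{5\tau^2}.
\ee
Given $t\in(0,1)$, choose $\tau^2=t(\gamma-q)/5$. The right side of \ec{bayes} is then at most $1-q+o(1)$. If $\av f\ge1-\gamma_0$ for all $\beta$ and $p$, with $\gamma_0<q$, it follows that $\av{f\,\Delta p_1^2}\ge(q-\gamma_0-o(1))/t$ for some $\beta$ and $p$. Since $t$ is arbitrary, we have the following.

\begin{theorem}\label{th:lower}
Let $N_s\to\infty$ with $\gamma$ tending to a limit in $(0,1)$.

(a) For every analysis there are Gaussian distributions with $F=I$, and parameter values, for which
\be
\av f\le(1-\gamma)\av{f\,\Delta p_1^2}+o(1).
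\ee

(b) For every $\gamma_0<\gamma$ and every $R$, there are constants $\kappa,L,\alpha$, independent of $N_s$, with the following property for large $N_s$. If an analysis has $\av f\ge1-\gamma_0$ for all $p$ and all regular noise with these constants, then $\av{f\,\Delta p_1^2}\ge R\,(F^{-1})_{11}$ for some such $p$ and noise.
\end{theorem}

By (a), no calibrated analysis can guarantee to retain more than $1-\gamma$. Nor can any veto improve on the factor in \ec{veto}, so long as the acceptance rate stays away from zero.

Now take the limit of large $N_s$ first, and the worst case over the regularity constants second. Theorems~\ref{th:main} and \ref{th:lower} together determine the smallest inflation of the accepted variance that can be guaranteed with a veto rate of at most $\gamma_0$:
\be\eql{threshold}
\text{inflation}=\begin{cases}\infty,&0\le\gamma_0<\gamma,\\[2pt] 1/(1-\gamma),&\gamma<\gamma_0<1.\end{cases}
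\ee
The case $\gamma_0=0$ shows that no method obeys a universal law for the plain variance.

\subsection{The sample covariance}\label{sec:sample}

The usual fit corresponds to $s_i\equiv1$. Then $K$ is a projector, and
\be
K_{00}=w\equiv\frac1{1+\chi^2_{\min}/N_s},\qquad\av w=1-\gamma,
\ee
where $\chi^2$ is computed with $\sum_a\xi_a\xi_a^T/N_s$. \ec{Q} gives $\av{w^2e^2}\le1$. So $f=w^2$ is always calibrated, with $\av f\ge(1-\gamma)^2$. This is the leave-one-out guarantee mentioned in the Introduction.

The same identity tells us when the Gaussian formula holds as it stands. It reads $\av{w^2e^2}=\av{w\,y_0e}$. The coefficient $b$ is now independent of the data, so $\av{y_0e}=1$. For regular noise with $N_b\le(1-\theta)N_s$, the argument of \ec{crude} gives $\|e\|_4\lesssim1$. Replacing $w$ by its mean on both sides, we find
\be\eql{plain}
\frac{\av{(c\cdot\Delta p)^2}}{c^TF^{-1}c}=\frac1{1-\gamma}+O\big(\sqrt{{\rm Var}\,w}\,\big).
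\ee
Ref.~\cite{ds} suggested that its lensing spectra follow the Gaussian prediction because each band contains many modes. \ec{plain} shows that for the parameter variance the individual bands need not be nearly Gaussian. It is enough that $\chi^2_{\min}/N_s$ have little scatter.

When the scatter is appreciable, can a better choice of $f$ rescue the usual fit? The following example shows that it cannot always do so. Take $N_p=1$, choose $\gamma'$ with $\max(\gamma,3/4)<\gamma'<1$, and put $q=\gamma/\gamma'$. For small $\tau$, let each realization be of one of three types. Within a type, $Y$ and the components of $z$ are independent centered Gaussians:
\begin{center}
\begin{tabular}{cccc}
Type & Probability & Var of each $z$ & Var of $Y$\\ \hline
0 & $1-q$ & $\tau^2$ & $1$\\
1 & $q(1-\tau)$ & $1$ & $\tau$\\
2 & $q\tau$ & $(1-\gamma')/\gamma'$ & $4(1-\gamma')^2/\tau$
\end{tabular}
\end{center}
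This noise is regular. In the rest of this subsection the implied constants depend only on $\gamma$ and $\gamma'$. Since $4(1-\gamma')^2<1-\gamma'$, there is a $\delta>0$ such that, for all small $\tau$,
\be
F^{-1}=1-q+4q(1-\gamma')^2+O(\tau)\le1-\gamma-2\delta.
\ee

The next statements hold with probability tending to one as $n\to\infty$. The matrix $A$ differs from a white Wishart matrix with $qn+o(n)$ degrees of freedom by a term of rank $O(\tau n)$ and a term of norm $O(\tau^2n)$. The simulations of type 1 make the smallest eigenvalue of both matrices $\gtrsim n$. Eigenvalue interlacing and the Marchenko--Pastur law then give
\be
\tr A^{-1}=\frac{\gamma'+O(\tau)}{1-\gamma'},\quad qn\tr A^{-2}=\frac{\gamma'+O(\tau)}{(1-\gamma')^3}.
\ee
By Sherman--Morrison and the concentration of Gaussian quadratic forms, all but $o(n)$ simulations of type 2 have
\be
|A^{-1}z_a|^2=\frac{1+O(\tau)}{4qn(1-\gamma')^2}.
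\ee
Condition on the types and the null modes. The covariance of the fitted coefficient $A^{-1}\sum_az_aY_a$ then has trace at least $1-O(\tau)$ and norm $O(1/(\tau n))$. So the conditional variance of $\Delta p$ is at least $1-O(\tau)$ for data of type 1. It is at least one for data of type 0, and type 2 has probability $O(\tau)$.

Any $f$ computed from the null modes therefore has $\av{f\,\Delta p^2}\ge\av f-O(\tau)-o(1)$. For small $\tau$ and large $N_s$, calibration forces $\av f\le1-\gamma-\delta$. Thus for every $\gamma\in(0,1)$ there is regular noise on which the usual fit falls short of Theorem~\ref{th:main}, however its error bars depend on $\chi^2_{\min}$.

\subsection{Current surveys}

Table~\ref{tab} compares the two guarantees at the survey sizes listed in Ref.~\cite{ds}. The last column is rigorous at these sizes under the hypothesis of Theorem~\ref{th:main}(a), as $\eta\to0$. Under (b) it is only the leading term, since our bound on the remainder is not numerically useful at such $N_s$.

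\begin{table}[ht]
\caption{\label{tab}Bounds on the mean fraction of the survey that is lost, with $N_p$ neglected.}
\begin{tabular}{lcccc}
\hline\hline
Survey & $N_s$ & $N_b$ & Leave-one-out & Reweighted\\
 & & & $1-(1-\gamma)^2$ & $\gamma$\\ \hline
BOSS & 600 & 41 & 13.2\% & 6.8\%\\
DLS & 1000 & 60 & 11.6\% & 6.0\%\\
CFHTLenS & 184 & 24 & 24.3\% & 13.0\%\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}

For a linear model with regular noise and many simulations, estimating the covariance need cost no more than a fraction $(N_b-N_p)/N_s$ of the survey on average, and no method can guarantee less. Non-Gaussianity determines which data sets bear the loss. After reweighting, the share borne by the data in hand can be read from $\chi^2_{\min}$ through \ec{fchi}.

The result has limits. The benchmark $F^{-1}$ is the covariance of the best linear unbiased fit, which a full non-Gaussian likelihood may improve upon. Calibration concerns second moments and does not fix the shape of the confidence contours. We have not optimized the exponent $1/18$ or tested the method on simulated surveys. We do not know whether Theorem~\ref{th:main}(b) holds without \ec{reg}.

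The theorem also applies when the noise distribution varies with cosmology. Draw the parameters of each simulation from the prior, subtract the predicted mean, and average over the same prior for the data. The $\xi_i$ are then independent draws from one mixture, and $\Delta p$ and $f$ depend on nothing else. The mixture is regular if the noise is uniformly regular and $C^t(p)$ stays between fixed positive multiples of its prior mean. Theorem~\ref{th:main} then holds with $F$ computed from that mean covariance. Relative to this benchmark, one realization per cosmological model is enough, and only the total number of simulations counts.

\begin{thebibliography}{99}
\bibitem{ds} S.~Dodelson and M.~D.~Schneider, Phys. Rev. D {\bf 88}, 063537 (2013), arXiv:1304.2593.
\bibitem{rmb} I.~S.~Reed, J.~D.~Mallett and L.~E.~Brennan, IEEE Trans. Aerosp. Electron. Syst. {\bf 10}, 853 (1974).
\bibitem{hartlap} J.~Hartlap, P.~Simon and P.~Schneider, Astron. Astrophys. {\bf 464}, 399 (2007).
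\bibitem{taylor} A.~Taylor, B.~Joachimi and T.~Kitching, Mon. Not. R. Astron. Soc. {\bf 432}, 1928 (2013).
\bibitem{sh} E.~Sellentin and A.~F.~Heavens, Mon. Not. R. Astron. Soc. {\bf 456}, L132 (2016).
\bibitem{percival} W.~J.~Percival, O.~Friedrich, E.~Sellentin and A.~Heavens, Mon. Not. R. Astron. Soc. {\bf 510}, 3207 (2022).
\bibitem{homer} J.~Homer, O.~Friedrich and D.~Gruen, arXiv:2412.02311.
\bibitem{elkaroui} N.~El~Karoui, SIAM J. Financial Math. {\bf 4}, 737 (2013).
\bibitem{mourtada} J.~Mourtada, Ann. Statist. {\bf 50}, 2157 (2022), arXiv:1912.10754.
\bibitem{mvz} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy, arXiv:2102.12919.
\bibitem{fw} J.~Forster and M.~K.~Warmuth, J. Comput. Syst. Sci. {\bf 64}, 76 (2002).
\bibitem{mg} J.~Mourtada and S.~Ga\"iffas, J. Mach. Learn. Res. {\bf 23}(31), 1 (2022).
\bibitem{kw} J.~Kiefer and J.~Wolfowitz, Canad. J. Math. {\bf 12}, 363 (1960).
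\bibitem{niu} C.~Niu, Z.~Liao, Z.~Ling and M.~W.~Mahoney, arXiv:2502.13583.
\bibitem{denis} C.~Denis, M.~Hebiri and A.~Zaoui, arXiv:2006.16597.
\bibitem{janson} S.~Janson, {\it Gaussian Hilbert Spaces} (Cambridge University Press, 1997), Chap.~5.
\bibitem{cw} A.~Carbery and J.~Wright, Math. Res. Lett. {\bf 8}, 233 (2001).
\bibitem{yaskov} P.~Yaskov, Linear Algebra Appl. {\bf 504}, 108 (2016).
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, {\it Concentration Inequalities} (Oxford University Press, 2013), Theorem~3.1.
\bibitem{be} O.~Bousquet and A.~Elisseeff, J. Mach. Learn. Res. {\bf 2}, 499 (2002).
\end{thebibliography}

\end{document}
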